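# How Many Labels Does a Graph Filter Cost? A Sharp Generalization Law for Deep Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds for graph convolutional networks (GCNs) are commonly expressed through the largest absolute eigenvalue of the filter $g(\mathbf L)$. They leave open how many labeled nodes a given filter needs on a graph with $N$ nodes. We determine the exact exponent. Let $\omega\le\pi/2$ be the half-angle of the widest complex sector on which the frequency response $g$ is bounded and holomorphic. For norm-bounded ReLU networks with at least one hidden layer, and under a mild growth condition on $g$, the number of labels needed to control the generalization gap on all weighted graphs has exponent
$$\frac{1-\sin\omega}{2-\sin\omega}$$
in $N$. The exponent is $0$ for the heat filter, $(3-\sqrt2)/7$ for the Gaussian filter and $1/2$ for the ideal low-pass filter, although all three have spectral norm one. The upper bound holds for every training algorithm. The lower bound holds for every empirical risk minimizer, on graphs built from modular surfaces.

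## 1. Introduction

GCNs [1] are often trained on a few labeled nodes of one large graph. Their main design choice is the graph filter. A basic task for theory is therefore to say which filters allow learning from few labels as the graph grows.

Verma and Zhang [2] bounded the stability of stochastic gradient descent (SGD) on single-layer GCNs in terms of $C_g=\|g(\mathbf L)\|_2$. Yang, Li, Feng and Zhuang [3] extended the analysis to deep GCNs. They obtain a gap of order $m^{-1/2}$ from $m$ labels when $C_g$ is bounded, and illustrate this with the filters $e^{-b\lambda^2}$ and $1-e^{-a\lambda^2}$. Their constant, however, contains the Frobenius norm of the feature matrix raised to a power proportional to the number of iterations. For unit-length features that norm is $\sqrt N$. So the dependence on graph size remains undetermined, and filters with equal $C_g$ are not distinguished.

In this paper we find this dependence filter by filter. Once the network has a hidden layer, it is governed by the behavior of $g$ off the real axis.

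Our contributions are the following.

- We bound the gap by a multiple of $\sqrt{\log N/m}\,(N/m)^{\beta}$ for every $\beta>(1-\sin\omega)/2$, independently of the degrees, the input dimension and the training time.
- We show that this exponent cannot be lowered for any individual filter satisfying the growth condition. This is the main part of the work.
- We deduce the exact label exponents of standard filters. For networks that filter only in the last layer, the law holds without the growth condition.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results and outlines the proofs. Sections 5 and 6 discuss consequences and limitations. Complete proofs are in the Appendix.

## 2. Related Work

**Algorithmic Stability.** The closest works are [2,3]. We use the architecture and weight constraint of [3]. Those papers assume smooth activations and give upper bounds that are exponential in the training time.

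**Rademacher and Gaussian Complexity.** Lv [4] treats one hidden layer in terms of $C_g$ and the degree. Esser et al. [5] and Tang and Liu [6] use the maximum absolute row sum of the filter. Martirosyan et al. [7] analyze deep polynomial filters in the graph Fourier domain. Chen et al. [8] obtain risk bounds under a bounded receptive field. The operator norms in [2–7] are of $\ell_2$ or $\ell_\infty$ type. Our optimal exponent comes from an intermediate $\ell_p$ norm, with $p$ depending on the filter.

**Spectral Multipliers.** Cowling [9] reduced $L_p$ bounds for functions of a Markov generator to bounds for its imaginary powers. Carbonaro and Dragičević [10] found the optimal sector. Our upper bound combines their theorem with the weighted-norm principle of Rubio de Francia [11].

It is also known that $L_p$ bounds can force holomorphy [12], and that $L_p$ spectra of hyperbolic manifolds fill parabolic regions [13]. These facts do not by themselves give a learning lower bound. For that, the amplification must be an optimal power of the number of nodes, must occur at a constant fraction of the nodes, and must be triggered by signals that one hidden layer can produce. We achieve this using classical Eisenstein series [14], a chaining of graphs modeled on the Feynman–Kitaev clock [15], and a converse to Cowling's reduction.

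## 3. Preliminaries and Notations

| Notation | Description |
|---|---|
| $N$, $m$ | numbers of nodes and of training samples |
| $K$, $d$, $B$ | number of hidden layers, hidden width, weight bound |
| $\Vert\cdot\Vert_p$ | $\ell_p$ norm of a vector, or $\ell_p\to\ell_p$ norm of a matrix |
| $\Sigma_\omega$ | the sector $\{z\ne0:\lvert\arg z\rvert<\omega\}$ |
| $\beta(\omega)$ | $(1-\sin\omega)/2$ |

The letters $c,C$ denote positive constants that may change between occurrences.

### 3.1 Deep Graph Convolutional Networks

A graph has a symmetric, nonnegative weight matrix $\mathbf A$ and Laplacian $\mathbf L=\mathbf D-\mathbf A$. A *filter* is a bounded Borel function $g:[0,\infty)\to\mathbb R$ that is continuous from at least one side at every $\lambda>0$. Given features $\mathbf X^{(0)}=\mathbf X\in\mathbb R^{N\times d_0}$, the network computes
$$\mathbf X^{(k)}=\sigma\big(g(\mathbf L)\mathbf X^{(k-1)}\mathbf W^{(k)}\big),\qquad k=1,\dots,K+1. \tag{1}$$
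The hidden layers have width $d$ and the last layer has width one. The prediction at node $v$ is $f(v|\theta)=\mathbf X^{(K+1)}_v$, where $\theta=\{\mathbf W^{(k)}\}$.

### 3.2 The Worst-Case Gap

Each node has a label $y_v$. The training set $\mathcal S$ consists of $m\le N$ independent uniform nodes. Let $R(\theta)$ and $R_{emp}(\theta)$ be the averages of $\ell(f(v|\theta),y_v)$ over all nodes and over $\mathcal S$. Define
$$\operatorname{Gap}(N,m)=\sup\ \mathbb E_{\mathcal S}\sup_\theta\big[R(\theta)-R_{emp}(\theta)\big].$$
The outer supremum is over all $N$-node graphs, features and labels, and both suprema are subject to the assumptions of Section 4.1.

The *label complexity* $m_\epsilon(N)$ is the least positive integer such that $\operatorname{Gap}(N,m)\le\epsilon$ whenever $m_\epsilon(N)\le m\le N$.

### 3.3 The Angle of a Filter

**Definition 1.** The *angle* $\omega_g$ is the supremum of the $\omega\in(0,\pi/2]$ for which $g|_{(0,\infty)}$ has a bounded holomorphic extension to $\Sigma_\omega$. It is $0$ if there is no such $\omega$. The angle $\omega_g^+\ge\omega_g$ is defined in the same way with extensions of size $O(1+|z|)$. The filter is *regular* if $\omega_g^+=\omega_g$.

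Thus a filter is regular whenever its extension is obstructed by a singularity or by superlinear growth. All bounded rational filters and all filters that are not real-analytic on $(0,\infty)$ are regular.

**Lemma 1** (Carbonaro and Dragičević [10]). *Let $2\le p<\infty$ and $\arcsin(1-2/p)<\omega\le\pi/2$. If $h$ is bounded and holomorphic on $\Sigma_\omega$, with any value assigned at $0$, then every graph Laplacian satisfies*
$$\|h(\mathbf L)\|_p\le C_{p,\omega}\Big(\sup_{\Sigma_\omega}|h|+|h(0)|\Big).$$

Their theorem covers all generators of symmetric contraction semigroups on $\sigma$-finite spaces, including countable disjoint unions of graphs. In particular, the constant is independent of the graph.

## 4. Main Results

### 4.1 Assumptions

**Assumption 1.** The activation is $\alpha_\sigma$-Lipschitz and $\sigma(0)=0$.

**Assumption 2.** The loss takes values in $[0,M]$ and is $\alpha_\ell$-Lipschitz in the prediction.

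**Assumption 3.** We have $\|\mathbf W^{(k)}\|_2\le B$ for all $k$. Each row of $\mathbf X$ has Euclidean norm at most one, and $d_0$ is unrestricted.

By the *ReLU setting* we mean $\sigma(t)=\max\{t,0\}$, labels $\pm1$, the ramp loss $\ell(\hat y,y)=\min\{1,\max\{0,1-y\hat y\}\}$, and any fixed $K\ge1$, $d\ge2$ and $B>0$.

### 4.2 Generalization Gap

**Theorem 1** (Label complexity of a filter). *In the ReLU setting, for every regular filter $g$ and every $0<\epsilon<1/10$,*
$$\limsup_{N\to\infty}\frac{\log m_\epsilon(N)}{\log N}=\frac{1-\sin\omega_g}{2-\sin\omega_g}.$$

The following filters are all regular. Here $a,b>0$ and $k$ is a positive integer.

| Filter | $\omega_g$ | Exponent |
|---|---|---|
| heat $e^{-b\lambda}$, resolvent $(1+b\lambda)^{-1}$, Cayley filters [16] | $\pi/2$ | $0$ |
| Gaussian $e^{-b\lambda^2}$ and $1-e^{-a\lambda^2}$ | $\pi/4$ | $(3-\sqrt2)/7\approx0.227$ |
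| Butterworth $(1+b\lambda^{2k})^{-1}$ | $\pi/(2k)$ | $\frac{1-\sin(\pi/2k)}{2-\sin(\pi/2k)}$ |
| ideal low-pass, smooth compactly supported band-pass, $\cos(b\sqrt\lambda)$ | $0$ | $1/2$ |

**Remarks.**

- **The Role of $C_g$.** Scaling $g$ by a nonzero constant leaves the exponent unchanged. Filters with the same spectral norm can have very different exponents.
- **The Role of $K$.** For $K=0$, the model is a Lipschitz image of a linear class whose features have mean squared norm at most $C_g^2$. Its gap is $O(m^{-1/2})$ for every filter. The exponent in Theorem 1 appears with the first hidden layer and is the same at every larger fixed depth.
- **Gaussian Filters.** For the two examples in [3], with ReLU and bounded features, no bound $Cm^{-1/2}$ holds with $C$ independent of $N$. This does not contradict the theorem of [3], whose constants depend on $\|\mathbf X\|_F$.

Theorem 1 follows from the next two results.

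**Theorem 2** (Upper bound). *Under Assumptions 1–3, for every graph and every $2\le p<\infty$,*
$$\mathbb E_{\mathcal S}\sup_\theta[R-R_{emp}]\le\sqrt{2\pi}\,\alpha_\ell\,\big(d(K+1)\big)^{3/2}\big(B\alpha_\sigma\|g(\mathbf L)\|_p\big)^{K+1}\sqrt{\frac{2+\log N}{m}}\Big(\frac Nm\Big)^{1/p}.$$
*With probability at least $1-\delta$, the supremum itself is at most this bound plus $M\sqrt{\log(1/\delta)/(2m)}$. In particular, for every $\beta>\beta(\omega_g)$,*
$$\operatorname{Gap}(N,m)\le C\sqrt{\frac{2+\log N}m}\Big(\frac Nm\Big)^{\beta}. \tag{2}$$

The bound covers SGD with any learning rate and any number of iterations, provided Assumption 3 holds at the output.

**Theorem 3** (Lower bound). *In the ReLU setting, let $g$ be a filter and let $0<\beta<\beta(\omega_g^+)$. There are $m_0$ and arbitrarily large integers $\varrho$ with the following property. For every $m\ge m_0$, there is a graph with $N=\varrho m$ nodes, with features and labels, on which every empirical risk minimizer $\hat\theta$ satisfies*
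$$\mathbb E_{\mathcal S}\big[R(\hat\theta)-R_{emp}(\hat\theta)\big]\ge\frac1{10}\min\Big\{1,\frac1{\sqrt m}\Big(\frac Nm\Big)^\beta\Big\}.$$

*Proof of Theorem 1.* By (2), $\operatorname{Gap}(N,m)>\epsilon$ implies $m^{1+2\beta}\le CN^{2\beta}(2+\log N)$ for every $\beta>\beta(\omega_g)$. Conversely, for $0<\beta<\beta(\omega_g)$, take $m=\lfloor\varrho^{2\beta}\rfloor$ in Theorem 3. The gap is then at least $1/10$, and $\log m/\log N\to2\beta/(1+2\beta)$. Let $\beta\to\beta(\omega_g)$. If $\beta(\omega_g)=0$, the upper bound alone suffices. ∎

### 4.3 Structure of the Lower Bound

The central object measures how strongly a filter can focus the output of one hidden unit on a chosen node.

**Definition 2.** A *probe* $\mathcal P$ of size $r$ consists of an $r$-node graph, a set of at least $r/2$ *targets*, and vectors $\mathbf x_u$ (for each node) and $\mathbf w_v$ (for each target) in a Euclidean unit ball. Put $k_v(u)=|\langle\mathbf w_v,\mathbf x_u\rangle|$. We require that, for every $h:[0,\infty)\to\mathbb C$, the *response*
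$$\mathcal P(h)=\big(h(\mathbf L)k_v\big)(v)$$
is the same for all targets $v$. The probe is *tame* if the nonzero eigenvalues of $\mathbf L$ lie in $[r^{-3},r^3]$.

In the rest of this section and in Appendices B–D, fix $0<\phi<\pi/2$ and set
$$\beta=\beta(\phi),\qquad z=\tfrac12\cos\phi\;e^{i\phi}.$$

**Theorem 4** (Small responses force holomorphy). *Let $h$ be a bounded Borel function such that $|\mathcal P(h)|\le Cr^\beta$ for all probes. Then, for every $0<\omega<\phi$, $h$ agrees almost everywhere on $(0,\infty)$ with a bounded holomorphic function on $\Sigma_\omega$.*

**Proof Sketch for Theorems 3 and 4.**

- **Step 1.** Build a seed graph on which the resolvent at $z$ has large row sums (Lemma 2).
- **Step 2.** Chain copies of the seed into a probe. This makes the internal size of the seed negligible and the required sign pattern easy to compute (Lemma 3).
- **Step 3.** Pass from the resolvent to all imaginary powers (Lemma 4), and then to an arbitrary function (Theorem 4).
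- **Step 4.** Turn a probe with a large response into a learning problem (Theorem 3).

The seed is a graph with node masses $\pi_u>0$. The Laplacian of such a graph is $(\mathbf Lh)(u)=\pi_u^{-1}\sum_{u'}A_{uu'}(h(u)-h(u'))$.

**Lemma 2.** *There is $C=C(\phi)$ such that, for arbitrarily large $q$, one can find a finite graph $U$ with rational masses of total at most $2q$, and nonnegative functions $\rho_a,\psi_a$ on $U$ for $a\in[q]$, with the following properties.*

1. *We have $\sum_a(\rho_a+\psi_a)(u)\le C$ for each $u$, and $\sum_u\pi_u(\rho_a+\psi_a)(u)\le C$ for each $a$.*
2. *A finite group acts on $U$ and transitively on $[q]$, preserving the masses, the edge weights and the values $\rho_a(u),\psi_a(u)$.*
3. *Every row of the matrix $T_{ab}=\sum_u\pi_u\rho_a(u)\big((\mathbf L_U-z)^{-1}\psi_b\big)(u)$ has $\ell_1$ norm at least $q^\beta/C$.*

**Lemma 3.** *For every $\delta>0$ there is a sequence of tame probes $\mathcal P_J$ of sizes $r_J\uparrow\infty$ such that $\log r_{J+1}/\log r_J\to1$ and $|\mathcal P_J((\lambda-z)^{-1})|\ge r_J^{\beta-\delta}$.*

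Write $\widehat{\mathcal P}(\xi)=\mathcal P(\lambda^{i\xi})$, where $\lambda^{i\xi}$ is given the value $0$ at $\lambda=0$.

**Lemma 4.** *For every small $\varepsilon>0$ there is $C$ such that, for every real $\xi$ with $|\xi|\ge C$, some probe of some size $r$ satisfies*
$$|\widehat{\mathcal P}(\xi)|\ge r^\beta e^{(\phi-\varepsilon)|\xi|},\qquad \sup_{|\xi'-\xi|\le1}|\widehat{\mathcal P}'(\xi')|\le C|\xi|\,r^\beta e^{(\phi+\varepsilon)|\xi|}.$$

## 5. Theoretical Implications

### 5.1 Extension to Decoupled Architectures

Models such as APPNP [17] transform the features first and filter once. Suppose accordingly that $g(\mathbf L)$ is replaced by $\mathbf I$ in the first $K$ layers of (1). Then Theorem 1 holds for **every** filter, regular or not. The proof is at the end of Appendix E.

### 5.2 Normalized Laplacians and Filter Design

Self-loops do not change $\mathbf D-\mathbf A$, and they can be used to make all weighted degrees equal. Hence the matrices $\tau\mathbf L_{\rm norm}$, with $\tau>0$ and graphs of constant weighted degree, are exactly the Laplacians considered here. The same law therefore holds on such graphs for $g(\tau\mathbf L_{\rm norm})$, in the worst case over the bandwidth $\tau$.

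A common design requirement is the integral Lipschitz condition $\sup|\lambda g'(\lambda)|<\infty$, which gives stability to graph perturbations [18]. It does not lower the label exponent. A smooth band-pass filter of compact support satisfies it and has the same exponent as a sharp cutoff. For rational filters, Theorem 1 gives a simple criterion: the exponent is zero exactly when there is no pole in the open right half-plane.

## 6. Conclusion and Further Remarks

For norm-bounded ReLU GCNs, the worst-case label exponent of a regular filter is an explicit function of its angle of holomorphy.

The lower bound uses weighted graphs and an input dimension that grows with $m$. It holds along a sequence of graph sizes, and it concerns empirical risk minimizers rather than a particular run of SGD. We have not determined the exponent of each filter for smooth activations, for unweighted graphs, or for a normalized Laplacian at fixed bandwidth. Theorem 2 remains an upper bound in the first two cases.

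## Appendix: Preliminaries

**(P1)** A real symmetric matrix is a graph Laplacian exactly when its rows sum to zero and its off-diagonal entries are nonpositive. For $t>0$, the matrices $e^{-t\mathbf L}$ and $t(t+\mathbf L)^{-1}$ are doubly stochastic, as is the projection $\Pi_0$ onto $\ker\mathbf L$. They are therefore contractions on every $\ell_p$. For $0<\alpha<1$,
$$\mathbf L^\alpha=c_\alpha\int_0^\infty(\mathbf I-e^{-t\mathbf L})\,t^{-1-\alpha}dt$$
is again a Laplacian. Replacing $\mathbf L$ by $t\mathbf L$ or $\mathbf L^\alpha$ thus turns a probe into a probe of the same size. The second operation preserves tameness.

**(P2)** Rational masses can be removed. Let $D$ be a common denominator. Replace $u$ by $n_u=D\pi_u$ copies, and join each copy of $u$ to each copy of $u'\neq u$ with weight $DA_{uu'}/(n_un_{u'})$. On functions that are constant on copies, the new Laplacian acts as the old one. Hence so does every function of it.

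**(P3)** Since $0\le k_v\le1$, every probe satisfies $|\mathcal P(h)|\le r^{1/p}\|h(\mathbf L)\|_p$ for $2\le p\le\infty$.

## Appendix A: Proof of Theorem 2

Put $\mathbf G=g(\mathbf L)$, $\Lambda=\|\mathbf G\|_p$ and $p^\sharp=p/(p-2)\in(1,\infty]$.

**Lemma 5** (cf. [11]). *For every nonnegative vector $\nu$ there is a nonnegative $\nu'$ such that $\|\nu'\|_{p^\sharp}\le\|\nu\|_{p^\sharp}$ and*
$$\sum_u\nu_u(\mathbf Gh)_u^2\le\Lambda^2\sum_u\nu'_uh_u^2\qquad\text{for all }h\in\mathbb R^N.$$

*Proof.* Let $\mathbf S$ be positive semidefinite with trace one. Average $\|\mathbf Gh\|_p^p\le\Lambda^p\|h\|_p^p$ over a centered Gaussian $h$ with covariance $\mathbf S$. This gives
$$\|\operatorname{diag}(\mathbf{GSG}^\top)\|_{p/2}\le\Lambda^2\|\operatorname{diag}\mathbf S\|_{p/2}.$$
By Hölder's inequality and duality, some admissible $\nu'$ makes
$$\Lambda^2\sum_u\nu'_uS_{uu}-\sum_u\nu_u(\mathbf{GSG}^\top)_{uu}$$
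nonnegative. This expression is affine in each of $\nu'$ and $\mathbf S$, and both range over compact convex sets. By the minimax theorem, one $\nu'$ works for all $\mathbf S$. Now take $\mathbf S$ of rank one. ∎

Let $\nu^{K+1}$ count the occurrences of each node in $\mathcal S$, and obtain $\nu^{k-1}$ from $\nu^k$ by Lemma 5. Put $\|\mathbf Z\|_{(k)}^2=\sum_u\nu_u^k\|\mathbf Z_u\|_2^2$. Then $\|\mathbf{GZ}\|_{(k)}\le\Lambda\|\mathbf Z\|_{(k-1)}$, and so $\|\mathbf X^{(k)}\|_{(k)}\le(B\alpha_\sigma\Lambda)^k\|\mathbf X\|_{(0)}$.

Let $\triangle$ denote the difference between two parameter choices. We have $\|\triangle\mathbf X^{(1)}\|_{(1)}\le\alpha_\sigma\Lambda\|\mathbf X\triangle\mathbf W^{(1)}\|_{(0)}$ and, for $k\ge2$,
$$\|\triangle\mathbf X^{(k)}\|_{(k)}\le\alpha_\sigma\Lambda\big(B\|\triangle\mathbf X^{(k-1)}\|_{(k-1)}+\|\mathbf X^{(k-1)}\|_{(k-1)}\|\triangle\mathbf W^{(k)}\|_F\big).$$
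Write $\ell_i(\theta)$ for the loss on the $i$-th sample and put $H=\alpha_\ell\sqrt{K+1}\,B^K(\alpha_\sigma\Lambda)^{K+1}$. Induction and Cauchy–Schwarz give
$$\sum_i(\triangle\ell_i)^2\le H^2\Big(\|\mathbf X\triangle\mathbf W^{(1)}\|_{(0)}^2+\|\mathbf X\|_{(0)}^2\sum_{k\ge2}\|\triangle\mathbf W^{(k)}\|_F^2\Big).$$

Let $\gamma_i$ be standard Gaussian variables and $\boldsymbol\Gamma_k$ standard Gaussian matrices, all independent. The Sudakov–Fernique inequality [19] yields
$$\mathbb E\sup_\theta\sum_i\gamma_i\ell_i\le H\,\mathbb E\sup_\theta\Big(\langle\boldsymbol\Gamma_1,\operatorname{diag}(\nu^0)^{1/2}\mathbf{XW}^{(1)}\rangle+\|\mathbf X\|_{(0)}\sum_{k\ge2}\langle\boldsymbol\Gamma_k,\mathbf W^{(k)}\rangle\Big).$$
Since $\|\mathbf W^{(k)}\|_F\le B\sqrt d$, the right side is at most $H(K+1)Bd^{3/2}\|\mathbf X\|_{(0)}$. Moreover,
$$\|\mathbf X\|_{(0)}^2\le N^{2/p}\|\nu^0\|_{p^\sharp}\le N^{2/p}m^{1-2/p}\|\nu^{K+1}\|_\infty .$$
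As $m\le N$, we have $\mathbb E\exp(\nu_u^{K+1})\le e^{e-1}$, and hence $\mathbb E\|\nu^{K+1}\|_\infty\le2+\log N$. Gaussian symmetrization contributes the factor $\sqrt{2\pi}/m$, which proves the expectation bound. McDiarmid's inequality gives the high-probability bound.

For (2), use Lemma 1 with $p=1/\beta$ if $\beta<1/2$, and take $p=2$ otherwise. ∎

## Appendix B: Proof of Lemma 2

**The surface.** We use the following standard facts about principal congruence subgroups (see [14] for background). Let $n$ be an odd prime and $\mathcal M=\Gamma(n)\backslash\mathbb H$.

- $\mathcal M$ is a complete hyperbolic surface with $q=(n^2-1)/2$ cusps.
- For $\gamma\in SL_2(\mathbb Z)$, the cusp $a=\gamma\infty$ is determined by the first column of $\gamma$, modulo $n$ and up to sign.
- This cusp has coordinates $\gamma(x_a+iy_a)$, with $x_a\in\mathbb R/n\mathbb Z$ and $y_a>1$. These neighborhoods are disjoint.
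- $SL_2(\mathbb F_n)$ acts by isometries and permutes the height functions $y_a$ transitively.

Give $\mathcal M$ the measure $dx\,dy/(ny^2)$, whose total mass is $\pi q/3<2q$. The operator $\Delta=-y^2(\partial_x^2+\partial_y^2)$ is essentially self-adjoint and generates a Markov semigroup.

**An exact identity.** For $\operatorname{Re}\mu>1$, consider
$$E(x+iy)=\sum_{(k,l)\equiv(0,1)\ (\mathrm{mod}\ n)}\frac{y^\mu}{((kx+l)^2+k^2y^2)^\mu}.$$
This is a function on $\mathcal M$ with $\Delta E=\mu(1-\mu)E$. In the coordinates of the cusp $a=\gamma\infty$, it is the same sum taken over $(k,l)\equiv(k_a,l_a)$, the bottom row of $\gamma$.

The terms with $k=0$ sum to $s_ay_a^\mu$, where
$$s_a=\mathbf 1_{n\mid k_a}\sum_{l\equiv l_a}|l|^{-2\mu}.$$
The other terms sum to $O(y_a^{1-\operatorname{Re}\mu})$. For fixed $k\neq0$, their average over $x_a$ is $n^{-1}\int_{\mathbb R}y_a^\mu(t^2+k^2y_a^2)^{-\mu}dt$. So their total average is $t_ay_a^{1-\mu}$, where
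$$t_a=\frac{I(\mu)}n\sum_{0\ne k\equiv k_a}|k|^{1-2\mu},\qquad I(\mu)=\frac{\sqrt\pi\,\Gamma(\mu-\frac12)}{\Gamma(\mu)}.$$
If $n\nmid k_a$, take the representative $0<k_a<n$. In terms of the Hurwitz zeta function,
$$t_a=I(\mu)\,n^{-2\mu}Z(k_a/n),\qquad Z(t)=\zeta(2\mu-1,t)+\zeta(2\mu-1,1-t).$$

Fix a smooth function $\chi$ that vanishes for $y\le3/2$ and equals one for $y\ge2$. Put
$$\psi_a=-\big(\Delta-\mu(1-\mu)\big)\big(\chi(y_a)y_a^\mu\big),\qquad \rho_a=\mathbf 1_{\{2\le y_a\le3\}}.$$
Then $\psi_a$ is a bounded function of $y_a$ supported in $[3/2,2]$, with a profile independent of $n$ and $a$. The function $F=E-\sum_bs_b\chi(y_b)y_b^\mu$ is smooth and bounded, and $(\Delta-\mu(1-\mu))F=\sum_bs_b\psi_b$. So $F$ lies in the domain of $\Delta$.

Define $T_{ab}=\int\rho_a\,(\Delta-\mu(1-\mu))^{-1}\psi_b$. Integrating $F$ against $\rho_a$ gives, for $n\nmid k_a$,
$$\sum_bT_{ab}s_b=\frac{2^{-\mu}-3^{-\mu}}{\mu}\,I(\mu)\,n^{-2\mu}Z(k_a/n). \tag{A.1}$$
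On the connected set $\{\operatorname{Re}\mu>\frac12\}\setminus(\frac12,1]$, the number $\mu(1-\mu)$ avoids $[0,\infty)$. Both sides of (A.1) are holomorphic there, so the identity holds on that whole set.

**Large row sums.** Choose
$$\mu=\tfrac12(1+\sin\phi-i\cos\phi),\qquad\text{so that}\qquad \mu(1-\mu)=z,\quad 1-\operatorname{Re}\mu=\beta .$$
The factor in front of $n^{-2\mu}$ in (A.1) is nonzero. Since $Z(t)=t^{1-2\mu}+O(1)$ as $t\to0$, we have $|Z|\ge1$ on a fixed interval $(0,t_0)$. Each nonzero class $\pm k_a$ occurs at $n$ cusps. For large $n$, it follows that
$$\|\mathbf Ts\|_1\ge cn^{2-2\operatorname{Re}\mu}\ge cq^\beta .$$
On the other hand, $\|s\|_1\le2\zeta(2\operatorname{Re}\mu)$. So some column of $\mathbf T$ has $\ell_1$ norm at least $cq^\beta$.

Split the profile of $\psi$ into the positive and negative parts of its real and imaginary parts. One of these four nonnegative profiles retains a quarter of this norm, and we keep that one. By transitivity, all rows and columns then have the same $\ell_1$ norm. Properties 1–3 thus hold on $\mathcal M$.

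**Discretization.** Fix $n$. Let $\Pi$ be conditional expectation onto a finite partition of $\mathcal M$ that is invariant under $SL_2(\mathbb F_n)$. On the range of $\Pi$, the operator $(\mathbf I-\Pi e^{-t\Delta}\Pi)/t$ is the Laplacian of a graph with masses. Its nodes are the cells, and its edge weights are $\langle\mathbf 1_u,e^{-t\Delta}\mathbf 1_{u'}\rangle/t$.

Refine the partition so that $\Pi\to\mathbf I$ strongly, and then let $t\to0$. The resolvents at $z$ converge strongly to that of $\Delta$. With the functions $\Pi\rho_a$ and $\Pi\psi_a$, the finite matrix $\mathbf T$ therefore converges, and properties 1 and 2 are preserved. Finally, move the masses to nearby rational numbers, constant on orbits. ∎

## Appendix C: Proof of Lemma 3

Assume $\delta<\beta$. Until $q$ is fixed below, constants depend only on $\phi$ and $\delta$.

**The chain.** Take copies $V_0,\dots,V_J$ of $[q]^J$. Nodes of $V_0$ have mass $3J$ and the other nodes have mass one. For $1\le j\le J$, let
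$$U_j=[q]^{j-1}\times U\times[q]^{J-j},$$
with the masses and edges of $U$ in the $j$-th coordinate. Then $V_0$ carries at least half of the total mass. Let $\mathbf L_0$ be the Laplacian of this disjoint union.

Now join nodes that agree in all coordinates except the $j$-th:

- a node of $V_{j-1}$ with coordinate $a$ to a node of $U_j$ with coordinate $u$, with weight $\tau\pi_u\rho_a(u)$;
- a node of $V_j$ with coordinate $b$ to a node of $U_j$ with coordinate $u$, with weight $\tau\pi_u\psi_b(u)$.

The Laplacian is $\mathbf L_\tau=\mathbf L_0+\tau\mathbf L'$. By property 1, $\|\mathbf L'\|\le C$ on the mass-weighted $\ell_2$ space. Hence there is $\tau_0>0$, independent of $q$ and $J$, such that the Neumann series for $(\mathbf L_\tau-z)^{-1}$ converges for complex $|\tau|\le\tau_0$, with norm at most $2/\operatorname{Im}z$.

Passing from $V_0$ to $V_J$ requires at least $2J$ factors of $\mathbf L'$. A term with exactly $2J$ factors crosses each $U_j$ once. So the $(V_0,V_J)$ block of the resolvent is
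$$\frac{\tau^{2J}}{3J\,(-z)^{J+1}}\,\mathbf T^{\otimes J}+O(\tau^{2J+1}).$$

**Choosing the coupling.** Let $\vartheta_{ab}\in[0,2\pi)$ be the argument of $T_{ab}$, taken to be zero if $T_{ab}=0$. For $v\in V_0$ and $u\in V_J$, put $\Theta(v,u)=\sum_j\vartheta_{v_ju_j}$. Extend $e^{-i\Theta(v,\cdot)}$ by zero outside $V_J$ and define
$$F(\tau)=\tau^{-2J}\big((\mathbf L_\tau-z)^{-1}e^{-i\Theta(v,\cdot)}\big)(v).$$
This function is holomorphic for $|\tau|\le\tau_0$. Property 3 and the maximum principle give
$$|F(0)|\ge(cq^\beta)^J,\qquad \max_{|\tau|\le\tau_0}|F|\le(Cq^{1/2})^J .$$

Choose $\tau_1\in(0,\tau_0)$ so small that, in the disc slit along $[\tau_1,\tau_0]$, the slit has harmonic measure at least $1-\delta/2$ seen from $0$. Let $F_*$ be the maximum of $|F|$ on the slit. The two-constants theorem [20] gives
$$F_*^{1-\delta/2}\ge(cq^{\beta-\delta/4})^J .$$
For large $q$ the right side exceeds one, so it also bounds $F_*$ from below. Fix $q$ large enough that also $c\tau_1^2\ge q^{-\delta/4}$. For every $J$, some real $\tau\in[\tau_1,\tau_0]$ then satisfies
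$$\big|\big((\mathbf L_\tau-z)^{-1}e^{-i\Theta(v,\cdot)}\big)(v)\big|\ge q^{(\beta-\delta/2)J}. \tag{A.2}$$

**Features.** On $[0,2\pi J]$,
$$e^{-it}=-\frac12\int_0^{2\pi J}|t-b|\,e^{-ib}\,db+a_0+a_1t,\qquad |a_0|+|a_1|\le CJ.$$
On the same interval, $t=|t|$ and $1=|t+1|-|t|$. Hence, for some $b\in[-1,2\pi J]$, replacing $e^{-i\Theta}$ by $|\Theta-b|$ in (A.2) loses at most a factor $CJ$.

We have $\Theta(v,u)-b=\langle\mathbf w_v,\mathbf x_u\rangle$ for
$$\mathbf x_u=(\mathbf e_{u_1},\dots,\mathbf e_{u_J},1),\qquad \mathbf w_v=(\vartheta_{v_1\,\cdot},\dots,\vartheta_{v_J\,\cdot},-b),$$
where the $\mathbf e_a$ are the standard basis vectors of $\mathbb R^q$. Put $\mathbf x_u=0$ outside $V_J$. Scaling each of the two families into the unit ball loses a factor $O_q(J^{3/2})$.

The $J$-th power of the group in property 2 preserves the graph and $\Theta$, and is transitive on $V_0$. So every response is independent of $v\in V_0$. Removing the masses by (P2) gives a probe of size $r_J=C_qJq^J$, whose targets are the copies of $V_0$. For large $J$, its response to $(\lambda-z)^{-1}$ has modulus at least $r_J^{\beta-\delta}$.

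Its positive edge weights lie in $[c_q/J,C_q]$. Its nonzero eigenvalues therefore lie in $[c_q/(Jr_J^2),\,2C_qr_J]$, and the probe is tame for large $J$. ∎

## Appendix D: Proof of Lemma 4 and Theorem 4

### Proof of Lemma 4

Put $t_*=\frac12\cos\phi$. Take a small $\delta>0$ and use Lemma 3 with $\delta^2$ in place of $\delta$. Write $\mathcal P=\mathcal P_J$, $r=r_J$ and $s=\log r$.

**One large frequency.** Let $h(\lambda)=\frac z{z-\lambda}-\frac1{1+\lambda}$, so that $h(0)=0$. In the strip $|\operatorname{Im}x|\le\pi/2$, the function $h(e^x)$ decays exponentially as $\operatorname{Re}x\to\pm\infty$. Its only pole there is simple and lies at height $\phi$. Shifting the contour shows that its Fourier transform is $O(e^{-\phi|\xi|})$.

By (P1) and (P3), $|\mathcal P((1+\lambda)^{-1})|\le1$. Fourier inversion therefore gives, for large $J$,
$$\int_{\mathbb R}|\widehat{\mathcal P}(\xi)|e^{-\phi|\xi|}\,d\xi\ge cr^{\beta-\delta^2}. \tag{A.3}$$

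By Taylor's formula, $\beta(\phi\pm\delta)<\beta\mp t_*\delta+\delta^2$. Apply Lemma 1 and (P3) to $\lambda^{i\xi}$ on $\Sigma_{\phi\pm\delta}$, with $1/p=\beta\mp t_*\delta+\delta^2$. Taking the better sign gives
$$|\widehat{\mathcal P}(\xi)|e^{-\phi|\xi|}\le C_\delta\,r^{\beta+\delta^2}\exp\big(-\delta\,\big||\xi|-t_*s\big|\big).$$
The region $\big||\xi|-t_*s\big|>3\delta s$ thus contributes only $O(r^{\beta-2\delta^2})$ to (A.3). Since $|\widehat{\mathcal P}|$ is even, for large $J$ there is $\xi_J>0$ with
$$|\xi_J-t_*s|\le3\delta s,\qquad |\widehat{\mathcal P}(\xi_J)|\ge r^{\beta-2\delta^2}e^{\phi\xi_J}.$$

**All large frequencies.** Given a large $\xi>0$, take the largest $J$ with $(t_*+3\delta)\log r_J\le\xi$. Then $\xi_J\le\xi\le(t_*+4\delta)s$. Replace $\mathbf L$ by $\mathbf L^{\xi_J/\xi}$, using (P1). The new probe is tame, and its transform at $\xi$ equals the old transform at $\xi_J$. Hence it satisfies
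$$|\widehat{\mathcal P}(\pm\xi)|\ge r^\beta\exp\big(\phi\xi-(7\phi\delta+2\delta^2)s\big).$$
As $s\le\xi/t_*$, this gives the first inequality when $\delta$ is small.

**The derivative.** With $\log0:=0$,
$$\log\mathbf L=\int_0^\infty\big[(1+t)^{-1}-(\mathbf L+t)^{-1}\big](\mathbf I-\Pi_0)\,dt .$$
By (P1), the integrand has $\ell_p$ norm at most $4/t$. By tameness and $\|\cdot\|_p\le\sqrt r\,\|\cdot\|_2$, it also has norm at most $r^4\min\{1,t^{-2}\}$. So $\|\log\mathbf L\|_p\le C\log r\le C|\xi|$.

Now $\widehat{\mathcal P}'(\xi')=i\,\mathcal P(\lambda^{i\xi'}\log\lambda)$. The second inequality follows from (P3) and Lemma 1, applied to $\lambda^{i\xi'}$ with $p=1/\beta$ and $\omega=\phi+\varepsilon$. ∎

### Proof of Theorem 4

Let $H(x)=h(e^x)$. Write $\eta(D)$ for the Fourier multiplier with symbol $\eta$.

The response of a probe has the form $\mathcal P(h)=a_0h(0)+\sum_{l\ge1}a_lh(e^{x_l})$, a finite sum over the distinct eigenvalues. By (P1), $|a_0|\le1$. Put $\Phi=r^{-\beta}\widehat{\mathcal P}$, so that
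$$\Phi(D)H(x)=r^{-\beta}\sum_{l\ge1}a_lH(x+x_l).$$
Apply the hypothesis to the probes with Laplacians $e^x\mathbf L$, $x\in\mathbb R$. It gives
$$\|\Phi(D)H\|_\infty\le C,\quad\text{uniformly over all probes.} \tag{A.4}$$

Fix $\chi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\chi(\cdot-j)=1$, and a small $\varepsilon>0$. Put $\delta_j=e^{-3\varepsilon|j|}$ and
$$\chi_{jk}(\xi)=\chi(\xi-j)\,\chi(\xi/\delta_j-k),\qquad k\in\mathbb Z.$$
For each $j$, at most $C/\delta_j$ of these functions are nonzero.

For large $|j|$ and each nonzero $\chi_{jk}$, take the probe of Lemma 4 at $\xi=k\delta_j$. The two inequalities of that lemma imply that, on the support of $\chi_{jk}$,
$$|\Phi|\ge ce^{(\phi-\varepsilon)|j|},\qquad\delta_j|\Phi'|\le|\Phi| .$$

Suppose $\eta$ is smooth and supported in an interval of length $2\delta_j$. By rescaling, Cauchy–Schwarz and Plancherel, the kernel of $\eta(D)$ has $L_1$ norm at most $C(\|\eta\|_\infty+\delta_j\|\eta'\|_\infty)$. Applying this to $\eta=\chi_{jk}/\Phi$ and using (A.4), we get
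$$\|\chi_{jk}(D)H\|_\infty\le Ce^{-(\phi-\varepsilon)|j|}.$$
Summing over $k$, the function $H_j=\chi(D-j)H$ satisfies $\|H_j\|_\infty\le Ce^{-(\phi-4\varepsilon)|j|}$. After enlarging $C$, this holds for all $j$.

Each $H_j$ is bounded and band-limited. It is therefore entire, with $|H_j(x+iy)|\le e^{(|j|+1)|y|}\|H_j\|_\infty$. So $\sum_jH_j$ converges uniformly on the strip $|y|\le\phi-5\varepsilon$ to a bounded holomorphic function. On the real line the series converges to $H$ as a distribution. Substituting $x=\log\lambda$ proves the theorem, since $\varepsilon$ is arbitrary. ∎

## Appendix E: Proof of Theorem 3

Let $\phi=\arcsin(1-2\beta)$, so that $\omega_g^+<\phi<\pi/2$. In particular, $g(\lambda_0)\ne0$ for some $\lambda_0>0$.

**Letting the features survive the earlier filters.** Given a probe on a node set $V$ and $0<\kappa\le\lambda_0$, build a graph on $V\times\{0,1\}\times\{+,-\}$ as follows.

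- Put a copy of the probe's graph on each of $V\times\{0\}\times\{+\}$ and $V\times\{0\}\times\{-\}$.
- Join each of $(u,0,\pm)$ to each of $(u,1,\pm)$ with weight $\kappa/2$.
- Join $(u,1,+)$ to $(u,1,-)$ with weight $(\lambda_0-\kappa)/2$.

A function that vanishes on level $0$ and is odd in the sign is an eigenvector with eigenvalue $\lambda_0$. On functions that are even in the sign, the Laplacian is $\mathbf Q(\mathbf L)$, where
$$\mathbf Q(\lambda)=\begin{pmatrix}\lambda+\kappa&-\kappa\\-\kappa&\kappa\end{pmatrix}.$$
Let $(h_0(\lambda),h_1(\lambda))^\top$ be the second column of $g(\mathbf Q(\lambda))$. These are bounded Borel functions that depend on $\kappa$.

**Claim.** *For some $\kappa\in(0,\lambda_0]$ and $j\in\{0,1\}$, the ratio $|\mathcal P(h_j)|/r^\beta$ is unbounded over probes.*

Suppose not, and choose $\omega_g^+<\omega'<\omega<\phi$. By Theorem 4, for every $\kappa$, both $h_0$ and $h_1$ agree almost everywhere with bounded holomorphic functions on $\Sigma_\omega$.

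For $t\in(0,\kappa)\cup(2\kappa,\infty)$, put $\lambda(t)=t(2\kappa-t)/(\kappa-t)>0$. The symmetric matrix $\mathbf Q(\lambda(t))$ has eigenvalue $t$ with eigenvector $(1-t/\kappa,\,1)$. Hence
$$g(t)=(1-t/\kappa)\,h_0(\lambda(t))+h_1(\lambda(t)). \tag{A.5}$$
The ratio $\lambda(t)/t$ tends to $2$ as $t/\kappa\to0$ and to $1$ as $|t|/\kappa\to\infty$. So there is $A>2$, independent of $\kappa$, such that $\lambda(t)\in\Sigma_\omega$ whenever $t\in\Sigma_{\omega'}$ and either $|t|<\kappa/A$ or $|t|>A\kappa$.

Use (A.5) with $\kappa=\lambda_0$ on $|t|<\lambda_0/A$, and with $\kappa=\lambda_0/(2A^2)$ on $|t|>\lambda_0/(2A)$. The two resulting holomorphic functions agree with $g$ almost everywhere on the real parts of their domains. By one-sided continuity they agree with $g$ everywhere there, and by the identity theorem they coincide on the overlap. Thus $g$ extends to $\Sigma_{\omega'}$ with size $O(1+|t|)$. This contradicts $\omega'>\omega_g^+$ and proves the claim.

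**The learning problem.** Fix $\kappa$ and $j$ from the claim. Put $a=B|g(\lambda_0)|/2$ and $c_0=Ba^K/2$. By (P3), $|\mathcal P(h_j)|\le\sqrt r\sup|g|$. So the claim provides probes of arbitrarily large size $r$ with
$$c_0|\mathcal P(h_j)|\ge\varrho^\beta,\qquad\varrho=4r.$$
Take $m$ disjoint copies of the enlarged graph, so that $N=\varrho m$. Give each copy its own block of feature coordinates. Place $\pm\mathbf x_u$ at $(u,1,\pm)$ and zero on level $0$. Then $g(\mathbf L)\mathbf X=g(\lambda_0)\mathbf X$, where $\mathbf L$ now denotes the Laplacian of the whole graph. Let every label be $+1$.

**Every network has large risk.** The matrix $\mathbf X$ is block diagonal, so $\|\mathbf X\|_2^2\le2r$. Hence $\|f(\cdot|\theta)\|_2\le(B\sup|g|)^{K+1}\sqrt{2rd}$ for every admissible $\theta$. It follows that
$$R(\theta)\ge1-\frac{\|f(\cdot|\theta)\|_2}{\sqrt N}\ge1-\frac{C_0}{\sqrt m}, \tag{A.6}$$
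with $C_0$ independent of $r$ and $m$.

**Some network has small empirical risk.** Call a node $(v,j,\pm)$ *good* if $v$ is a target. At least a quarter of the nodes in each copy are good. So each copy contains a good sample with probability at least $1-e^{-1/4}>1/5$.

In every such copy, select one good sample $(v,j,\pm)$ and set the corresponding block of a vector $\mathbf w$ equal to $\mathbf w_v/\sqrt m$. Set the other blocks to zero, so that $\|\mathbf w\|_2\le1$. With $\varsigma=\operatorname{sign}g(\lambda_0)$, take
$$\mathbf W^{(1)}=\frac{\varsigma B}2(\mathbf w,-\mathbf w),\qquad \mathbf W^{(k)}=\frac{\varsigma B}2\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\quad(2\le k\le K),\qquad \mathbf W^{(K+1)}=\pm\frac B2\begin{pmatrix}1\\1\end{pmatrix}.$$
The last sign is that of $\mathcal P(h_j)$, and the matrices are padded with zeros if $d>2$. They satisfy Assumption 3.

Since $\sigma(t)-\sigma(-t)=t$, induction gives $\mathbf X^{(K)}=a^K\big(\sigma(\mathbf{Xw}),\sigma(-\mathbf{Xw})\big)$. The output is therefore $\sigma(\pm c_0\,g(\mathbf L)|\mathbf{Xw}|)$, with the absolute value taken entrywise.

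In a selected copy, $|\mathbf{Xw}|$ is even in the sign, vanishes on level $0$, and equals $k_v/\sqrt m$ on level $1$. The output at the selected sample is thus $c_0|\mathcal P(h_j)|/\sqrt m\ge\varrho^\beta/\sqrt m$. No loss exceeds one, so
$$\mathbb E_{\mathcal S}\,R_{emp}(\hat\theta)\le1-\tfrac15\min\{1,\varrho^\beta/\sqrt m\}.$$
Combining this with (A.6) proves the theorem once $\varrho^\beta\ge10C_0$ and $m\ge100C_0^2$. ∎

**Proof for Section 5.1.** Appendix A applies unchanged, with $\nu^{k-1}=\nu^k$ and $\Lambda$ replaced by $1$ at the unfiltered layers.

For $0<\beta<\beta(\omega_g)$, Theorem 4 and one-sided continuity show directly that $|\mathcal P(g)|/r^\beta$ is unbounded. Use $m$ copies of such a probe itself, with features $\mathbf x_u$ and the targets as good nodes. The last three steps above apply with $\varrho=r$, $a=B/2$, $\varsigma=1$ and $g$ in place of $h_j$. This gives Theorem 3 with $\omega_g$ in place of $\omega_g^+$, and hence Theorem 1 for every filter. ∎
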